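# Isolated Columns in the Permuted Striped Block Model - A Short Proof of the Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murray and Tanner introduced the Expander Based Factorization (EBF) algorithm, which recovers a binary $m\times n$ expander matrix $A$ and a real $n\times N$ matrix $X$, with random $k$ sparse dissociated columns, from the product $Y=AX$. They proved that $N=\mathcal O(\frac nk\log^2 n)$ columns suffice when $k$, $m$ and $n$ grow proportionally. We give a short, self-contained proof of their theorem. Each column of $A$ overlaps only boundedly many others, so with probability bounded away from zero a given data vector contains that column and none that overlap it. Consequently EBF finds all of $A$ in its first iteration. The proof needs no surrogate algorithm and no coupon collector estimate. It also shows that $\mathcal O(\frac nk\log n)$ columns suffice, removing a logarithm that was conjectured to be necessary.

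## 1 Introduction

Dictionary learning asks for a representation of a data matrix as the product of an unknown dictionary and an unknown sparse matrix of coefficients. Guarantees of exact recovery are uncommon, particularly when the number of nonzero coefficients per data vector is proportional to the dimension. Murray and Tanner [5] obtained one for sparse binary dictionaries, under a distribution which they named the *Permuted Striped Block (PSB) data model*.

In this paper we prove their main theorem, for the same model and the same algorithm, from three elementary lemmas and a union bound. No result of [5], or of any other paper, is used in the proof.

### 1.1 Data Model and Problem Definition

**Definition 1 (PSB data model [5]).** *Let $d<m$ and $2\le k<n$. The data matrix is $Y:=AX$, with factors drawn as follows.*

- *$A\in\{0,1\}^{m\times n}$ is built in rounds. Each round cuts $\lfloor m/d\rfloor$ disjoint sets of size $d$ from a fresh random permutation of $[m]$ and uses them as column supports. The process stops at $n$ columns.*
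- *The columns of $X\in\mathbb R^{n\times N}$ have supports $S_1,\dots,S_N$ which are independent of each other and of $A$. Each is uniform over the subsets of $[n]$ of size at most $k$. The nonzero values are arbitrary, provided that every column is dissociated.*

**Definition 2.** *A vector $x$ is dissociated if the sums $\sum_{l\in U}x_l$, for $U\subseteq \operatorname{supp}(x)$, are all distinct. The set of $n\times N$ matrices whose columns are dissociated and have at most $k$ nonzeros is denoted $\mathcal X_k^{n\times N}$.*

The proofs in [5] take each $S_i$ to be uniform over the sets of size exactly $k$. Our theorems cover both conventions. In both,

$$\bar k:=\mathbb E|S_i|\ge k/2, \tag{1.1}$$

because $\binom ns\ge\binom n{k-s}$ for $k/2\le s\le k$. The number of rounds used to build $A$ is $\zeta:=\lceil n/\lfloor m/d\rfloor\rceil$. Every row of $A$ therefore has at most $\zeta$ ones, and since $\lfloor m/d\rfloor\ge m/(2d)$,

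$$\zeta-1\le 2dn/m. \tag{1.2}$$

The task is to recover $A$ and $X$ from $Y$ *up to permutation*, that is, up to a simultaneous relabelling of the columns of $A$ and the rows of $X$.

### 1.2 Motivation and Related Work

Three lines of earlier work bear on our argument.

- **Previous analyses of the PSB model:** the proof in [5] introduces a surrogate algorithm, NEBF, which recovers one column of $A$ per round, and shows that EBF succeeds whenever NEBF does. A generalized coupon collector bound and a pigeonhole argument supply each round with many fragments of some column, and a further estimate shows that these fragments cover it. The revised version [6] gives the corresponding theorem for a variant of EBF, again with $\log^2 n$ in the sample bound. We know of no other proof.

- **Combinatorial compressed sensing:** our deterministic tools are standard. The unique neighbour count appears in the work of Sipser and Spielman [7]. Decoding by removing repeated values, with $A$ known, is analysed by Xu and Hassibi [9] and Jafarpour et al. [2]. Mendoza-Smith and Tanner [4] use dissociation to certify such values, and the overlap test for clustering them comes from [5]. Our Lemmas 1 and 2 are compact forms of Lemmas 3 and 5 of [5], and are proved here in full.

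- **Reading a column directly from the data:** Curtis, Powell and Reid [1] estimate a sparse Jacobian by reading columns with disjoint supports from a single matrix-vector product. For coefficient matrices with about $\mathcal O(1)$ nonzeros per column, Luh and Vu [3, Section 6] learn a dictionary from samples that are multiples of one column. Our probabilistic step is in the same spirit. A PSB sample mixes a constant fraction of all columns, but only boundedly many of them can obscure any given one.

| Proof | Algorithm analysed | Source of a column of $A$ | Sufficient $N$ |
|---|---|---|---|
| [5] | NEBF, over $n$ rounds | union of order $\log n$ fragments | $\mathcal O(\frac nk\log^2 n)$ |
| This paper | EBF, first iteration | one data vector | $\mathcal O(\frac nk\log n)$ |

Table 1: The probabilistic parts of the two proofs.

### 1.3 Main Contributions

Our main contribution is a short proof of the following result. It is [5, Theorem 1] with a stronger probability bound. EBF is described in Section 2.1, and the set $\mathcal E^{m\times n}_{k,\epsilon,d}$ of expander matrices in Section 2.2. A column of $A$ is *used* if the corresponding row of $X$ is nonzero.

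**Theorem 1.** *Let $Y=AX$ be drawn from the PSB data model, conditioned on $A\in\mathcal E^{m\times n}_{k,\epsilon,d}$, where $\epsilon\le1/6$. Let $\hat A,\hat X$ denote the estimates of EBF.*

1. ***No incorrect entries:*** *at every iteration there is a permutation matrix $P$ such that $\operatorname{supp}(\hat AP^T)\subseteq\operatorname{supp}(A)$ and every nonzero entry of $P\hat X$ equals the corresponding entry of $X$.*

2. ***Uniqueness:*** *suppose that EBF ends with $\hat A\hat X=Y$. Then for every factorization $Y=BZ$ with $B\in\mathcal E^{m\times n}_{k,1/6,d}$ and $Z\in\mathcal X^{n\times N}_k$, including $AX$, we have up to permutation that $Z=\hat X$ and that $B$ agrees with $\hat A$ on all used columns.*

3. ***Probability of success:*** *let $k=\alpha_1n+1$ and $m=\alpha_2n$, with constants $\alpha_1,\alpha_2\in(0,1)$ and $\alpha_1\le1-d/m$. There is a constant $c>0$ such that, for all large $n$ and all $N$, EBF recovers $A$ and $X$ up to permutation with probability at least $1-ne^{-cN}$. In particular, suppose that $\nu>1$ is constant and*

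$$N\ge\nu\frac{4d}{\tau(n)}\frac nk\ln^2n,\qquad \tau(n):=-\ln\left(1-\Big(1-\frac{d}{\alpha_2(1-\alpha_1)n}\Big)^{\alpha_1n}\right).$$

*Then the probability of failure is at most $n^{-\Omega(\log n)}$, and hence is $\mathcal O(n^{-\sqrt\nu+1}\log^2n)$.*

We have made explicit two conventions on which [5] relies. First, $k\ge2$, since expansion says nothing when $k=1$. Second, uniqueness can only concern used columns, since an unused column has no effect on $Y$, as is observed in [5, Section 4.4]. If $X$ has no zero row, then statement 2 determines both factors completely, up to permutation.

By statement 3, $N\ge(\sqrt\nu/c)\ln n$ already gives failure probability at most $n^{-\sqrt\nu+1}$. The second logarithm, which [5, 6] conjecture to be needed for this rate, is therefore unnecessary.

Section 2 describes EBF and its accuracy, and Section 3 proves Theorem 1. Section 4, which is not needed for Theorem 1, sharpens the constant $c$. The lemmas are proved in the Appendix.

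## 2 Algorithmic Ideas

We use the following notation.

- $[n]:=\{1,\dots,n\}$. The columns of $A$ and $X$ are $a_l$ and $x_i$, and their entries are $a_{j,l}$ and $x_{l,i}$. Hats denote estimates.
- For $S\subseteq[n]$, $\mathcal N(S):=\bigcup_{l\in S}\operatorname{supp}(a_l)$.
- A row $j$ is *private to $l$ in $S$* if $l$ is the only element of $S$ with $a_{j,l}=1$.
- An index $l\in S$ is *isolated in $S$* if all $d$ rows in $\operatorname{supp}(a_l)$ are private to it.

### 2.1 The Expander Based Factorization Algorithm (EBF)

EBF treats a value that is repeated often in a column of the residual as an entry of $X$, and the rows in which it occurs as part of a column of $A$. Algorithm 1 is [5, Algorithm 1], with the clustering step written out as described in [5, Section 2.4].

---

**Algorithm 1** EBF

Start from $\hat A=0_{m\times n}$ and $\hat X=0_{n\times N}$. Repeat the following steps until an iteration adds no nonzero to either matrix.

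1. **Residual.** Set $R\leftarrow Y-\hat A\hat X$.
2. **Extract.** List all triples $(i,v,W)$ with $v\ne0$, $W=\{j:r_{j,i}=v\}$ and $|W|>(1-2\epsilon)d$.
3. **Match.** Whenever $r_{j,i}=\hat x_{h,i}\ne0$, set $\hat a_{j,h}\leftarrow1$.
4. **Cluster and update.** For each triple in turn, select a column $h$ with $|W\cap\operatorname{supp}(\hat a_h)|\ge(1-4\epsilon)d$, or the first zero column $h$ if there is none. Set $\hat x_{h,i}\leftarrow v$, and set $\hat a_{j,h}\leftarrow1$ for all $j\in W$.

---

Nonzeros are never removed, so the algorithm terminates.

### 2.2 Background on Expander Graphs

**Definition 3 (Expander matrix).** *A binary $m\times n$ matrix with $d$ ones per column belongs to $\mathcal E^{m\times n}_{k,\epsilon,d}$ if $|\mathcal N(S)|>(1-\epsilon)d|S|$ whenever $1\le|S|\le k$.*

Taking $|S|=1$ shows that $\epsilon>0$. If $1\le |S|\le k$ and $u(S)$ rows are private to some element of $S$, then counting ones gives $d|S|\ge u(S)+2(|\mathcal N(S)|-u(S))$. This yields the *unique neighbour property*,

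$$u(S)>(1-2\epsilon)d|S|. \tag{2.1}$$

Applying Definition 3 to a pair $l\ne h$, with $\epsilon\le1/6$, gives

$$|\operatorname{supp}(a_l)\cap\operatorname{supp}(a_h)|<2\epsilon d\le d/3. \tag{2.2}$$

### 2.3 Accuracy guarantees for Algorithm 1

**Definition 4 (Consistent estimate).** *The pair $(\hat A,\hat X)$ is consistent with $(A,X)$ if, after relabelling, each $l\in[n]$ satisfies one of the following.*

- *Column $l$ of $\hat A$ and row $l$ of $\hat X$ are both zero.*
- *$\operatorname{supp}(\hat a_l)$ is a subset of $\operatorname{supp}(a_l)$ of size greater than $(1-2\epsilon)d$, and $\hat x_{l,i}\in\{0,x_{l,i}\}$ for all $i$.*

For a consistent pair, each product $\hat a_{j,l}\hat x_{l,i}$ is either $0$ or $a_{j,l}x_{l,i}$. Every entry of the residual is therefore a subset sum,

$$r_{j,i}=\sum_{l\in U_{j,i}}x_{l,i},\qquad U_{j,i}:=\{l:\ a_{j,l}x_{l,i}\ne0,\ \hat a_{j,l}\hat x_{l,i}=0\}. \tag{2.3}$$

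For fixed $i$, dissociation means that the value $r_{j,i}$ determines the set $U_{j,i}$.

**Lemma 1 (EBF stays consistent).** *Let $A\in\mathcal E^{m\times n}_{k,1/6,d}$ and $X\in\mathcal X_k^{n\times N}$, and run EBF on $AX$ with $0<\epsilon\le1/6$. Then the estimate is always consistent, and nonzero columns keep their labels. Every extracted triple $(i,v,W)$ has $v=x_{l,i}$ for exactly one $l$, satisfies $W\subseteq\operatorname{supp}(a_l)$, and is assigned to the column labelled $l$.*

Lemma 1 is proved in Appendix A.1.

## 3 Theoretical Guarantees

### 3.1 Key supporting lemmas

The first lemma of this section reduces the problem to finding $A$.

**Lemma 2 (Finding $A$ is enough).** *Let $A\in\mathcal E^{m\times n}_{k,\epsilon,d}$ with $\epsilon\le1/6$, and let $X\in\mathcal X_k^{n\times N}$. If EBF ends with $\hat A=A$ in the labelling of Lemma 1, then it ends with $\hat X=X$.*

The second is the only probability estimate that Theorem 1 requires.

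**Lemma 3 (Columns are often isolated).** *Fix any matrix $A$ generated as in Definition 1. Let $D:=d(\zeta-1)$ and suppose that $n\ge k+D$. For all $l\in[n]$ and $i\in[N]$,*

$$\mathbb P(l\text{ is isolated in }S_i)\ge p:=\frac k{2n}\Big(1-\frac{k-1}{n-D}\Big)^D.$$

These lemmas are proved in Appendices A.2 and A.3.

### 3.2 Proof of Theorem 1

*Statement 1.* This is contained in Lemma 1, since $\mathcal E^{m\times n}_{k,\epsilon,d}\subseteq\mathcal E^{m\times n}_{k,1/6,d}$.

*Statement 2.* If the residual is zero, then every $U_{j,i}$ in (2.3) is empty, by dissociation. So whenever $x_{l,i}\ne0$, we have $\hat a_{j,l}\hat x_{l,i}\ne0$ for all $j\in\operatorname{supp}(a_l)$. By consistency, $\hat X=X$ and $\hat a_l=a_l$ for every used column. EBF sees only the product $Y$, so Lemma 1 and the same argument apply equally to $(B,Z)$.

*Statement 3.* Fix $A$, which does not change the distribution of the supports $S_i$. If $l$ is isolated in $S_i$, then column $i$ of $Y$ equals $x_{l,i}$ on all $d$ rows of $\operatorname{supp}(a_l)$. The first iteration extracts this value, and Lemma 1 gives $\hat a_l=a_l$. By Lemma 2, EBF therefore succeeds whenever every $l$ is isolated in some $S_i$. The supports are independent, so Lemma 3 and a union bound give

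$$\mathbb P(\text{EBF fails})\le n(1-p)^N\le ne^{-pN},$$

provided that $n\ge k+D$.

It remains to read off the asymptotics. Expansion gives $m>(1-\epsilon)dk$, so $d<6\alpha_2/(5\alpha_1)$. Only finitely many values of $d$ can occur, and we may treat $d$ as fixed. By (1.2), $D\le2d^2/\alpha_2$. For all large $n$ we thus have $n\ge k+D$ and

$$p\ge c:=\frac{\alpha_1}3(1-\alpha_1)^{2d^2/\alpha_2}>0 .$$

Finally, $\tau(n)$ tends to the finite positive limit $-\ln(1-e^{-b})$, where $b=d\alpha_1/(\alpha_2(1-\alpha_1))$. The stated hypothesis on $N$ therefore implies $N=\Omega(\log^2n)$, and so $ne^{-cN}\le n^{-\Omega(\log n)}$. These bounds are uniform in $A$, so they also hold under its conditional distribution. ∎

## 4 An improved sample bound

The constant $c$ above decays exponentially in $\alpha_1d^2/\alpha_2$. This does not affect Theorem 1, where that quantity is a constant, but it matters at moderate values of $n$. Asking for only partial isolation gives a bound that is linear in $d$, as in [5], and still has a single logarithm. It also needs no assumption of proportional growth.

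**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $Y$ be as in Theorem 1, with $m<n$ and $n\ge Cd^2\zeta^2$. If $0<\delta<1$ and*

$$N\ge4d\,\frac n{\bar k}\,\ln\frac{nd}\delta,$$

*then EBF recovers $A$ and $X$ up to permutation with probability at least $1-\delta$.*

Theorem 2 is proved in Appendix A.4.

The remaining logarithm is the familiar coupon collector obstruction [3, 8]. For supports of size exactly $k$, the number of zero rows of $X$ has mean $\mu=n(1-k/n)^N$. Two given rows are both zero with probability at most $(1-k/n)^{2N}$, so the variance is at most $\mu$. By Chebyshev's inequality, all columns of $A$ are used with probability at most $1/\mu$. This tends to zero if $k=\alpha_1n+1$ and $N=o(\log n)$.

## 5 Conclusions and future extensions

The recovery guarantee for EBF rests on three facts: the algorithm makes no errors, every column of $A$ is soon seen in isolation, and unique neighbours then reveal $X$. In the proportional regime the resulting sample complexity is of order $\log n$. Two directions suggest themselves.

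- **Other dictionaries:** the proof of Theorem 1 uses the construction of $A$ only through its row bound, so it applies to every expander matrix with boundedly many ones per row. Dictionaries with a few heavy rows may require an analysis of later iterations.
- **The best constant:** Theorem 2 still uses only the first iteration to find $A$. We do not know whether its factor $d$ is needed.

## A Proofs deferred to Appendix

### A.1 Proof of Lemma 1 - EBF stays consistent

*Proof.* The zero estimate is consistent. Suppose that an iteration starts from a consistent estimate, so that its residual satisfies (2.3). We check steps 2, 3 and 4.

*Extract.* For a triple $(i,v,W)$, all rows $j\in W$ have the same set $U_{j,i}=U$, which is nonempty because $v\ne0$. Hence $W\subseteq\operatorname{supp}(a_l)$ for every $l\in U$. As $|W|>d/3$, (2.2) forces $U=\{l\}$ and $v=x_{l,i}$. The nonzeros of $x_i$ are distinct, so $v$ determines $l$.

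*Match.* If $r_{j,i}=\hat x_{h,i}\ne0$, then $r_{j,i}=x_{h,i}$. Thus $U_{j,i}=\{h\}$ and $a_{j,h}=1$. The step sets a correct entry in a column that is already nonzero, which preserves consistency.

*Cluster and update.* Consider a triple with $v=x_{l,i}$ and $W\subseteq\operatorname{supp}(a_l)$. For $h\ne l$, (2.2) gives

$$|W\cap\operatorname{supp}(\hat a_h)|<d/3\le(1-4\epsilon)d,$$

so $h$ fails the test. If $\hat a_l\ne0$, then $W$ and $\operatorname{supp}(\hat a_l)$ each omit fewer than $2\epsilon d$ of the $d$ elements of $\operatorname{supp}(a_l)$, so $l$ passes. If $\hat a_l=0$, then a zero column is selected, and we may exchange its label with $l$. In both cases the update writes $x_{l,i}$ in position $(l,i)$ and adds $W$ to $\operatorname{supp}(\hat a_l)$, which preserves consistency. ∎

### A.2 Proof of Lemma 2 - finding $A$ is enough

*Proof.* The last iteration adds no nonzero, so by Lemma 1 it changes nothing, and its residual is $A(X-\hat X)$. Suppose that $S:=\operatorname{supp}(x_i-\hat x_i)$ is nonempty for some $i$. By consistency, $|S|\le k$ and $\hat x_{l,i}=0$ for all $l\in S$. By (2.1), some $l\in S$ has more than $(1-2\epsilon)d$ private rows in $S$. Column $i$ of the residual equals $x_{l,i}$ on these rows, so this value is extracted. By Lemma 1 it is written in position $(l,i)$, which adds a nonzero. This is a contradiction. ∎

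### A.3 Proof of Lemma 3 - columns are often isolated

*Proof.* At most $D$ other columns share a row with $a_l$, and $l$ is isolated exactly when $S_i$ contains $l$ and none of them. Given $|S_i|=s$, the probability that $l\in S_i$ is $s/n$. Given this as well, examine the overlapping columns one at a time. If the earlier ones are absent from $S_i$, the next is present with probability at most $(k-1)/(n-D)$. The probability of isolation given $|S_i|=s$ is therefore at least

$$\frac sn\Big(1-\frac{k-1}{n-D}\Big)^D.$$

Averaging over $s$ and using (1.1) proves the lemma. ∎

### A.4 Proof of Theorem 2 - linear dependence on $d$

*Proof.* Fix $A$. As $m<n$, two columns overlap, so (2.2) gives $2\epsilon d>1$ and $d\ge4$. Moreover $k<m/((1-\epsilon)d)<n/2$ and $\zeta\ge nd/m>d$. Put

$$\alpha:=\frac{k-1}n,\qquad q:=(1-\alpha)^{\zeta-2},\qquad\eta:=\frac{\zeta^2}n\le\frac1{Cd^2}.$$

All implied constants below are absolute, and $C$ is taken sufficiently large. If $f+g\le3\zeta$, a uniform $(k-1)$-subset of a set of size $n-g$ avoids $f$ given elements with probability

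$$\prod_{t=0}^{f-1}\Big(1-\frac{k-1}{n-g-t}\Big)=(1-\alpha)^f+\mathcal O(\eta). \tag{A.1}$$

Indeed, each factor lies in $[0,1]$ and is within $\mathcal O(\zeta/n)$ of $1-\alpha$. Let $S$ be a uniform $k$-subset of $[n]$.

*Expansion forces $q$ to be large.* Each of the first $\zeta-1$ rounds in Definition 1 misses fewer than $d$ rows. Thus at most $d\zeta$ rows have fewer than $\zeta-1$ ones, and these rows hold at most a fraction $\eta$ of the $nd$ ones of $A$. For any other entry $a_{j,l}=1$, (A.1) shows that $j$ is private to $l$ in $S$ with probability at most $\frac kn(q+\mathcal O(\eta))$. For the exceptional entries this probability is at most $k/n$. Hence $\mathbb E\,u(S)\le dk(q+\mathcal O(\eta))$, and (2.1) gives

$$q\ge1-2\epsilon-\mathcal O(\eta)\ge\tfrac23-\mathcal O(\eta).$$

*Partial isolation.* Fix an entry $a_{j,l}=1$ and condition on $l\in S$. Let $F$ consist of all other columns with a one in row $j$, together with one other column through each remaining row of $\operatorname{supp}(a_l)$, where such a column exists. Then

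$$|F|\le\zeta+d-2\le2\zeta-3\le3(\zeta-2).$$

By (A.1), $S$ avoids $F$ with probability at least $q^3-\mathcal O(\eta)\ge8/27-\mathcal O(\eta)$.

Condition on this as well. Row $j$ is now private to $l$, and $S\setminus\{l\}$ is a uniform $(k-1)$-subset of the complement of $F\cup\{l\}$. Each of the other $d-1$ rows of $\operatorname{supp}(a_l)$ meets at most $\zeta-2$ columns in that complement. By (A.1), it fails to be private with probability at most $1-q+\mathcal O(\eta)\le2\epsilon+\mathcal O(\eta)$. By Markov's inequality and $2\epsilon d>1$, the probability that at least $2\epsilon d$ of these rows fail is at most

$$\frac{(d-1)(2\epsilon+\mathcal O(\eta))}{2\epsilon d}\le1-\frac1d+\mathcal O(d\eta).$$

Let $G$ be the event that $l$ has more than $(1-2\epsilon)d$ private rows, one of which is $j$. We have shown that

$$\mathbb P(G\mid l\in S)\ge\Big(\frac8{27}-\mathcal O(\eta)\Big)\Big(\frac1d-\mathcal O(d\eta)\Big)\ge\frac1{4d}.$$

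*Union bound.* Deleting elements other than $l$ from $S$ preserves $G$, so the same conditional bound holds for uniform sets of any size between $1$ and $k$. Therefore $G$ holds for $S_i$ with probability at least $\bar k/(4dn)$. When it does, the first iteration extracts a triple $(i,x_{l,i},W)$ with $j\in W$, and sets $\hat a_{j,l}=1$ by Lemma 1. The probability that any of the $nd$ ones of $A$ is missed is at most

$$nd\,\exp\Big(-\frac{\bar kN}{4dn}\Big)\le\delta.$$

If none is missed, EBF succeeds by Lemmas 1 and 2. ∎
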